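# How much are boundary conditions worth? Sharp information bounds for physics-informed inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much exact enforcement of boundary conditions can improve the estimation of a coefficient in a partial differential equation (PDE). We consider Poisson's equation on a bounded Lipschitz domain in $\mathbb R^D$, $D\ge2$, with known forcing and $N$ uniformly sampled observations under Gaussian noise. Discarding the boundary conditions multiplies the asymptotic minimax risk by a constant $\Gamma$. For constant forcing, under Dirichlet, Robin (with non-negative coefficient) or mixed conditions, we prove that $\Gamma\ge 2+4/D$, with equality exactly for the Dirichlet problem on a ball. For constant forcing and Dirichlet conditions on convex domains, the values of $\Gamma$ fill the interval $[2+4/D,6)$. In the plane, such conditions are therefore worth between four and six times the data. For general non-negative forcing, the sharp lower bound is $\max\{1,4/D\}$. For Dirichlet data of class $C^s$, enforcement at $o(N^{(D-1)/(2s)})$ boundary points recovers none of the gain, while any larger order of suitably placed points recovers all of it. Finally, for the heat equation with homogeneous Dirichlet conditions, the corresponding ratio of Fisher informations always exceeds 2, and this constant is sharp.

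**Keywords:** Physics-informed machine learning, Gaussian processes, inverse problems, minimax lower bounds, Rellich inequality

## 1. Introduction

A physics-informed model can treat boundary conditions in three ways. An unconstrained Gaussian process (UCGP) uses only the PDE and the observations (Raissi et al., 2017). A penalty constrained process (PCGP) adds finitely many pseudo-observations on the boundary (Zhang et al., 2022). A boundary constrained process (BCGP) builds the conditions into the prior. Dalton et al. (2024) constructed BCGPs for Dirichlet, Robin and mixed conditions and compared the three approaches on inverse problems. The BCGP was usually the most accurate, in one case by several orders of magnitude.

Such a comparison mixes two effects. Boundary conditions carry information about the unknown parameter, and they also make a particular training procedure more stable. A better algorithm could remove the second advantage, but not the first. In this work, we measure the first. The resulting bounds show how far a BCGP can be improved, and how much of its lead no competitor can remove without using the boundary.

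### 1.1 Related Work

The theory in Dalton et al. (2024) covers universal approximation and infinite width limits, and their evidence on parameter estimation is numerical. Doumèche (2026) derives minimax rates for recovering a function under an imperfect physical law. Atchade and Mukherjee (2026) use semiparametric theory to debias physics-informed networks, and estimate PDE parameters at the $\sqrt N$ rate. In our setting that rate holds with or without boundary conditions, so the question concerns the constant. Describing this constant by a projection, and attaining it by a one-step estimator, are standard semiparametric ideas (Bickel et al., 1993). To our knowledge, it has not been bounded sharply before.

Our analysis leads to the compliance of a clamped plate. Among domains of given volume, the ball maximises this quantity under uniform load (Ashbaugh et al., 2025), and a recent preprint treats loads of either sign in all dimensions (arXiv:2612.50271). We need a different comparison, between a fourth order and a second order problem on the *same* domain. The closest result we know is that of Dai et al. (2026), who compare the first eigenvalues of a plate and a membrane in dimensions four and five.

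We borrow two classical devices. One is to apply a second order inequality to the partial derivatives of a clamped function (Payne, 1955). The other is to factor out the torsion function, as in the theory of the landscape function (Arnold et al., 2019).

### 1.2 Contributions

For the Poisson inverse problem, we find the exact asymptotic minimax risk with and without boundary conditions, and the number of pseudo-observations at which one turns into the other (Theorem 4). We prove a sharp Rellich inequality weighted by the torsion function (Theorem 6), and use it to bound the ratio of the two risks from below (Theorem 7). For constant forcing and Dirichlet conditions, we determine every value of the ratio on convex domains (Theorem 9). We also prove a sharp information bound for the heat equation (Theorem 10).

Section 2 sets up the inverse problem and Section 3 introduces the information gain. Section 4 states the bounds, Section 5 gives examples, and Section 6 concludes. Proofs are in Appendix B.

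## 2. Preliminaries

### 2.1 Definitions and Notation

Throughout, $\Omega\subset\mathbb R^D$ is a bounded, connected Lipschitz domain of volume $|\Omega|$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and matrices carry the Frobenius norm. We write $\mathcal K$ for the closed subspace of harmonic functions in $L^2(\Omega)$, and $\mathcal P\xi$ for the harmonic function equal to a continuous $\xi$ on $\partial\Omega$. The *torsion function* $\tau$ solves $-\Delta\tau=1$ in $\Omega$, with $\tau=0$ on $\partial\Omega$.

### 2.2 The Inverse Problem

We consider
$$-\theta\Delta u=f\ \text{ in }\Omega,\qquad u=b\ \text{ on }\partial\Omega_1,\qquad \boldsymbol n\cdot\nabla u+au=h\ \text{ on }\partial\Omega_2. \tag{1}$$
The forcing $f\in L^\infty(\Omega)$ is known and not identically zero. The sets $\partial\Omega_1$ and $\partial\Omega_2$ partition the boundary, $\partial\Omega_2$ is relatively open, and either may be empty. We assume that $a\ge0$ is bounded and that the weak formulation is coercive. The functions $a,b,h$ do not depend on $\theta$.

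We estimate $\beta=1/\theta$. The solution is $\beta v$ plus a harmonic function determined by the boundary data, which we subtract from the observations. Here $v$ solves Eq. (1) with $\theta=1$ and $b=h=0$, and we call it the *response*.

### 2.3 Observation Model

If the boundary conditions are discarded, the PDE determines the solution only up to a harmonic function. We therefore observe
$$y_i=\beta v(\boldsymbol x_i)+\mathcal P\xi(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,N, \tag{2}$$
where the $\boldsymbol x_i$ are uniform on $\Omega$, $\epsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent.

**Definition 1 (Minimax risk)** *Fix $0<\beta_-<\beta_+$, $L>0$ and an integer $s\ge1$. For $\mathcal Z\subset\partial\Omega$, let*
$$\mathcal R_N(\mathcal Z)=\inf_{\hat\beta}\ \sup_{\beta,\xi}\ \mathbb E(\hat\beta-\beta)^2,$$
*where the supremum is over $\beta\in[\beta_-,\beta_+]$ and all $\xi$ with $\|\xi\|_{C^s(\mathbb R^D)}\le L$ and $\xi=0$ on $\mathcal Z$.*

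**Remark 2** *The choices $\mathcal Z=\partial\Omega$ and $\mathcal Z=\emptyset$ describe what is available to a BCGP and a UCGP respectively. Under Dirichlet conditions, a finite $\mathcal Z$ describes a PCGP with exact pseudo-observations. Estimators may use $f$ everywhere, so our lower bounds cover every kernel, every training method and any number of collocation points.*

## 3. The Information Gain of Boundary Conditions

The Fisher information for $\beta$ is proportional to $\|v\|^2$. When $\xi$ is unknown, the part of $v$ that a harmonic function can imitate is lost.

**Definition 3 (Information gain)** *The information gain of the boundary conditions is*
$$\Gamma=\frac{\|v\|^2}{J},\qquad J=\min_{g\in\mathcal K}\|v-g\|^2. \tag{3}$$

Note that $J>0$ because $f\ne0$, and that rescaling $f$ leaves $\Gamma$ unchanged. The following result, proved in Appendix B.2, gives $\Gamma$ its statistical meaning.

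**Theorem 4 (Risk under exact, pointwise and no enforcement)** *Let $D\ge2$, $V=\sigma^2|\Omega|/\|v\|^2$ and $\gamma=(D-1)/(2s)$. As $N\to\infty$, the following hold.*

1. *$N\mathcal R_N(\partial\Omega)\to V$.*
2. *If the sets $\mathcal Z_N$ have $o(N^\gamma)$ points, or are empty, then $N\mathcal R_N(\mathcal Z_N)\to\Gamma V$.*
3. *If $M_N/N^\gamma\to\infty$, there are sets $\mathcal Z_N$ of at most $M_N$ points with $N\mathcal R_N(\mathcal Z_N)\to V$.*

Thus an optimal unconstrained method asymptotically needs $\Gamma$ times as many observations as an optimal constrained one. To bound $\Gamma$, we use a dual formula, proved in Appendix B.1.

**Lemma 5** *We have*
$$\sqrt J=\max_{0\ne w\in H_0^2(\Omega)}\frac{\langle f,w\rangle}{\|\Delta w\|}. \tag{4}$$
*Moreover, functions harmonic in a neighbourhood of $\bar\Omega$ are dense in $\mathcal K$.*

## 4. Theoretical Results

### 4.1 Lower Bounds on Arbitrary Domains

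Our main tool is the following inequality, proved in Appendix B.3.

**Theorem 6 (Rellich inequality with torsion weight)** *For all $w\in H_0^2(\Omega)$,*
$$\int_\Omega(\Delta w)^2\ \ge\ \Big(2+\frac4D\Big)\int_\Omega\frac{w^2}{\tau^2}. \tag{5}$$
*Equality holds for some $w\neq0$ if and only if $\Omega$ is a ball.*

It leads to bounds that depend only on the dimension, proved in Appendix B.4.

**Theorem 7 (Sharp lower bounds on the gain)** *In the setting of Section 2.2, the following hold.*

1. *For every forcing, $J\le\frac{D}{2D+4}\|\tau f\|^2$.*
2. *If $f$ is constant, then $\Gamma\ge2+4/D$, with equality if and only if $\Omega$ is a ball and the conditions are Dirichlet.*
3. *If $f\ge0$, then $\Gamma\ge\max\{1,4/D\}$. This constant is best possible in every dimension.*

Part 1 shows that experimental design cannot make up the loss. With any forcing satisfying $|f|\le1$, the risk constant without boundary conditions is at least $2+4/D$ times the constant for $f=1$ with Dirichlet conditions. Part 3 shows that positivity of the forcing alone guarantees a gain bounded away from one precisely when $D\le3$.

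**Remark 8** *By Eq. (4), $J$ is the compliance of a clamped plate under the load $f$. Part 1 and the rearrangement theorem of Talenti (1976) recover the known fact that, for given volume and $|f|\le1$, it is largest for a uniformly loaded ball. Such volume bounds do not control $\Gamma$, since the ball maximises both $J$ and $\|\tau\|^2$.*

### 4.2 An Upper Bound on Convex Domains

Convexity limits the gain from above. The next result is proved in Appendix B.5.

**Theorem 9 (Range of the gain on convex domains)** *Let $D\ge2$, let $f$ be constant and impose Dirichlet conditions. As $\Omega$ ranges over bounded convex domains, the set of values of $\Gamma$ is exactly $[2+4/D,\,6)$.*

### 4.3 Initial Boundary Value Problems

Let $\partial_tu=\theta\Delta u$ on $Q=\Omega\times(0,T)$, with $u=0$ on $\partial\Omega$ and $u(\cdot,0)=u_0\in L^2(\Omega)$, $u_0\ne0$. Discarding the initial and boundary conditions introduces a nuisance term from the space $\mathcal K_Q$ of all $L^2(Q)$ solutions of the equation. In analogy with Eq. (3), the ratio of the Fisher information to the efficient information is
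$$\Gamma=\frac{\|\partial_\theta u\|_{L^2(Q)}^2}{\operatorname{dist}_{L^2(Q)}(\partial_\theta u,\mathcal K_Q)^2}. \tag{6}$$

**Theorem 10 (Heat equation)** *For every $\Omega$, $T>0$ and $\theta>0$, we have $\Gamma>2$ for all $u_0\neq0$, and $\inf_{u_0}\Gamma=2$.*

This is proved in Appendix B.6. It concerns the information ratio only, as we do not prove an analogue of Theorem 4 for this model.

## 5. Examples

### 5.1 Poisson Equation

The first two examples establish sharpness. The last three of Examples 1–4 show that none of the hypotheses on the forcing, the boundary conditions and the domain can be dropped from Theorem 9.

**Example 1 (Ellipsoids)** Take $f=1$ and Dirichlet conditions on an ellipsoid with semi-axes $\ell_i$. Then $\tau$ is quadratic, with Hessian $H=-\operatorname{diag}(\ell_i^{-2})/\sum_j\ell_j^{-2}$. The function $w=\tau^2\in H_0^2(\Omega)$ satisfies
$$\Delta w=2|\nabla\tau|^2-2\tau,\qquad \Delta^2w=\lambda:=2+4|H|^2.$$
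So $\tau+\Delta w/\lambda$ is harmonic, while $\Delta w\perp\mathcal K$. Hence $J=\langle\tau,-\Delta w\rangle/\lambda=\|\tau\|^2/\lambda$, and
$$\Gamma=2+4\,\frac{\sum_i\ell_i^{-4}}{\big(\sum_i\ell_i^{-2}\big)^2}. \tag{7}$$
This equals $2+4/D$ for a ball. For $D\geq2$, it takes every value in $[2+4/D,6)$.

**Example 2 (Radial forcing)** On the unit ball with Dirichlet conditions, let $\alpha>\max\{2-D,-D/2\}$ with $\alpha\ne0$, and take
$$f=(\alpha+D-2)|\boldsymbol x|^{\alpha-2}\ge0,\qquad v=(1-|\boldsymbol x|^\alpha)/\alpha.$$
By the mean value property, the projection of $v$ onto $\mathcal K$ is its average. For uniform $\boldsymbol x$, the variable $U=|\boldsymbol x|^D$ is uniform on $[0,1]$. With $p=\alpha/D$,
$$\mathbb E(1-U^p)^2=\frac{2p^2}{(p+1)(2p+1)},\qquad \operatorname{Var}(U^p)=\frac{p^2}{(p+1)^2(2p+1)}.$$
Therefore $\Gamma=2+2\alpha/D$. This tends to $\max\{1,4/D\}$ at the lower end of the range of $\alpha$, and to infinity as $\alpha\to\infty$. When $f$ is unbounded, the responses to $\min\{f,M\}$ increase to $v$ as $M\to\infty$. They converge in $L^2$, so their gains converge to the same value.

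**Example 3 (Mixed conditions)** Poisson-BVP-3 of Dalton et al. (2024) is posed on the upper half of the unit disc, with a Dirichlet condition on the arc and a Neumann condition on the diameter. For $f=1$ we have $v=(1-x^2-y^2)/4$ and $\|v\|^2=\pi/96$. The function $z=\frac12\big(y(1-y)-\frac16\big)$ also solves $-\Delta z=1$, so $v-z\in\mathcal K$. Thus
$$J\le\int_{-1}^1\int_0^1z^2\,dy\,dx=\frac1{360},\qquad\Gamma\ge\frac{15\pi}4>11.$$

**Example 4 (Perforated square)** Remove from the unit square closed discs of radius $\rho$ about the interior nodes of a grid of spacing $1/n$. Take $f=1$ and Dirichlet conditions. Every $w\in C_c^\infty(\Omega)$ vanishes at all nodes, so the error bound for piecewise linear interpolation gives $\|w\|\le Cn^{-2}\|\nabla^2w\|$. By Eq. (4), $J\le C^2n^{-4}$. Points have zero capacity, so $\tau$ converges in $L^2$ to the torsion function of the square as $\rho\to0$. For small $\rho$ we obtain $\Gamma\ge cn^4$, with $c>0$ independent of $n$.

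### 5.2 Helmholtz Equation

Not every operator has a guaranteed gain.

**Example 5** Let $(\theta^2-\Delta)u=f$ with homogeneous Dirichlet conditions and fixed $f\neq0$, and define $\Gamma$ as in Eq. (6). By the spectral theorem, $\theta^3\partial_\theta u=-2\theta^4(\theta^2-\Delta)^{-2}f\to-2f$ in $L^2$ as $\theta\to\infty$. For $w\in C_c^\infty(\Omega)$, the function $w-\theta^{-2}\Delta w$ is orthogonal to all homogeneous solutions. So the distance from $\theta^3\partial_\theta u$ to those solutions has lower limit at least $2|\langle f,w\rangle|/\|w\|$. Taking the supremum over $w$ gives $\Gamma\to1$.

### 5.3 Discussion

The Poisson inverse problems in Dalton et al. (2024) use constant forcing in the plane. In that setting, Theorems 4 and 7 show that no unconstrained method can come within a factor of two of the optimal constrained method in asymptotic minimax root mean squared error. On a convex domain with Dirichlet conditions, Theorem 9 shows that a factor below $\sqrt6\approx2.45$ is achievable. A larger asymptotic gap there would be due to the unconstrained estimator itself. The largest gaps reported by Dalton et al. (2024) were for an advection-diffusion problem at small sample sizes, which our results do not cover.

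## 6. Conclusions

For the Poisson inverse problem, boundary conditions improve the constant in the minimax risk and leave the rate unchanged. Under constant forcing, the improvement is at least $2+4/D$, and it is below 6 for Dirichlet conditions on convex domains.

Our results are asymptotic and assume uniform sampling. The estimators that attain the bounds are one-step estimators, and we do not show that maximising a Gaussian process marginal likelihood attains them. Sharp constants for the wave and advection-diffusion equations are left for future work.

## Appendix A. Background Material

We use the following known facts.

**(F1)** The response is bounded, by the truncation argument of Stampacchia (1965), and lies in $W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$. If $f\ge0$, the maximum principle gives $v>0$ in $\Omega$, and if $f=1$ it gives $v\ge\tau$. The function $\tau$ is smooth in $\Omega$ and continuous on $\bar\Omega$.

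**(F2)** On $H_0^2(\Omega)$, the quantity $\|\Delta w\|=\|\nabla^2w\|$ is an equivalent norm. A function in $H^2(\mathbb R^D)$ that vanishes outside $\bar\Omega$ belongs to $H_0^2(\Omega)$ (Grisvard, 1985, Theorem 1.4.2.2).

**(F3)** On a Lipschitz domain, harmonic measure $\omega^{\boldsymbol x}$ is absolutely continuous with respect to surface measure (Dahlberg, 1977; in the plane this is the F. and M. Riesz theorem).

**(F4)** If $\Omega$ is convex, then $\sqrt\tau$ is concave (Makar-Limanov, 1971; Kennington, 1985).

**(F5)** In a regular model with parameter $t\in[-\delta,\delta]$ and constant Fisher information $I$, every estimator has worst-case mean squared error at least $(I+\pi^2/\delta^2)^{-1}$. This is the van Trees inequality with a squared cosine prior (Gill and Levit, 1995).

## Appendix B. Proofs of Theoretical Results

### B.1 Proof of Lemma 5

**Proof** By Weyl's lemma, $\mathcal K=(\Delta C_c^\infty(\Omega))^\perp$. By (F2), it follows that $\mathcal K^\perp=\Delta H_0^2(\Omega)$. Now $\sqrt J$ is the norm of the projection of $v$ onto $\mathcal K^\perp$, and $\langle v,-\Delta w\rangle=\langle f,w\rangle$. This gives Eq. (4).

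For density, let $E$ be the fundamental solution of $\Delta$. Suppose that $g\in\mathcal K$ is orthogonal to $E(\cdot-\boldsymbol z)$ for all $\boldsymbol z\notin\bar\Omega$. Then $w=E*(g\mathbf 1_\Omega)\in H^2_{\rm loc}(\mathbb R^D)$ vanishes outside $\bar\Omega$, so $w\in H_0^2(\Omega)$ by (F2). Hence $g=\Delta w\in\mathcal K^\perp$, and $g=0$. ∎

### B.2 Proof of Theorem 4

**Proof** We prove the lower bounds first, and then construct matching estimators.

**Step I: lower bounds.** Suppose that $\xi_N$ vanishes on $\mathcal Z_N$ and $\|\xi_N\|_{C^s}=o(N^{1/2})$. Let $\beta_0$ be the midpoint of $[\beta_-,\beta_+]$ and fix $A>0$. For large $N$, the submodel
$$\beta=\beta_0+t,\qquad \xi=-t\xi_N,\qquad |t|\le AN^{-1/2},$$
is admissible. Its Fisher information is $N\|v-\mathcal P\xi_N\|^2/(\sigma^2|\Omega|)$. Applying (F5) and then letting $A\to\infty$ gives
$$\liminf_N N\mathcal R_N(\mathcal Z_N)\ge\frac{\sigma^2|\Omega|}{\limsup_N\|v-\mathcal P\xi_N\|^2}. \tag{8}$$
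The choice $\xi_N=0$ proves the lower bounds in parts 1 and 3.

For part 2, fix $\varepsilon>0$. By Lemma 5 there is $g\in C_c^\infty(\mathbb R^D)$, harmonic near $\bar\Omega$, with $\|v-g\|^2\le J+\varepsilon$. Since $\mathcal Z_N$ has $o(N^\gamma)$ points, we can choose $\rho_N\to0$ with
$$\rho_N^{-s}=o(N^{1/2}),\qquad \#\mathcal Z_N\cdot\rho_N^{D-1}\to0.$$
Mollify, at scale $\rho_N$, the indicator of the points at distance more than $2\rho_N$ from $\mathcal Z_N$. The result $\chi_N$ takes values in $[0,1]$, vanishes on $\mathcal Z_N$, and equals 1 outside the $3\rho_N$-neighbourhood of $\mathcal Z_N$. Also $\|\chi_N\|_{C^s}\le C\rho_N^{-s}$, so $\xi_N=g\chi_N$ is allowed in Eq. (8).

The set $B_N=\partial\Omega\cap\{\chi_N\neq1\}$ has surface measure at most $C\,\#\mathcal Z_N\,\rho_N^{D-1}$, which tends to zero. By (F3), for every $\boldsymbol x\in\Omega$,
$$|g-\mathcal P\xi_N|(\boldsymbol x)\le\|g\|_\infty\,\omega^{\boldsymbol x}(B_N)\to0.$$
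Dominated convergence gives $\mathcal P\xi_N\to g$ in $L^2$. Letting $\varepsilon\to0$ in Eq. (8) yields the lower bound $\sigma^2|\Omega|/J=\Gamma V$.

**Step II: estimation of a linear functional.** Let $\mu$ be the uniform distribution on $\Omega$, and let $\mathcal F$ be the set of regression functions $u=\beta v+\mathcal P\xi$ allowed when $\mathcal Z=\emptyset$. By (F1), the maximum principle and the Arzelà–Ascoli theorem, $\mathcal F$ is uniformly bounded, say by $M$, and precompact in $L^2(\mu)$.

Put $n=\lceil\sqrt N\rceil$ and $m=\lceil\sqrt n\rceil$, and fix an orthonormal basis $(e_j)$ of $L^2(\mu)$. Let $\hat u$ be the function
$$\sum_{j\le m}\Big(\frac1n\sum_{i\le n}y_ie_j(\boldsymbol x_i)\Big)e_j,$$
clipped to $[-M,M]$. Then
$$\mathbb E\|\hat u-u\|_{L^2(\mu)}^2\le\frac{m(M^2+\sigma^2)}n+\sum_{j>m}\langle u,e_j\rangle_{L^2(\mu)}^2,$$
which tends to zero uniformly on $\mathcal F$ by precompactness. For $q\in L^2(\mu)$, define
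$$T_q=\int q\hat u\,d\mu+\frac1{N-n}\sum_{i>n}q(\boldsymbol x_i)\big(y_i-\hat u(\boldsymbol x_i)\big).$$
Given the first $n$ observations, $T_q$ has mean $\int qu\,d\mu$ and variance at most $(N-n)^{-1}\int q^2\big(\sigma^2+(u-\hat u)^2\big)d\mu$. For any $K>0$,
$$\int q^2(u-\hat u)^2d\mu\le K^2\|u-\hat u\|_{L^2(\mu)}^2+4M^2\int_{|q|>K}q^2d\mu.$$
Letting $N\to\infty$ and then $K\to\infty$, we obtain
$$\limsup_N\ \sup_{u\in\mathcal F}\ N\operatorname{Var}(T_q)\le\sigma^2\int q^2d\mu. \tag{9}$$

**Step III: upper bounds.** Let $r$ be the projection of $v$ onto $\mathcal K^\perp$, and take $q=|\Omega|r/J$. Then $\int qu\,d\mu=\beta$ for all $u\in\mathcal F$, and the right side of Eq. (9) is $\Gamma V$. This completes part 2.

Next take $q=|\Omega|v/\|v\|^2$. The right side of Eq. (9) is now $V$, and the bias is at most $C\sup_{\partial\Omega}|\xi|$. This completes part 1.

For part 3, it suffices to choose $\mathcal Z_N$ so that $\sup_{\partial\Omega}|\xi|=o(N^{-1/2})$ uniformly. Cover $\partial\Omega$ by $O(\rho^{1-D})$ closed cubes of side $\rho$, each meeting $\partial\Omega$. Let $S$ be the part of $\partial\Omega$ in one cube. Take a basis $p_1,\dots,p_d$ for the restrictions to $S$ of polynomials of degree less than $s$, and choose $\boldsymbol z_1,\dots,\boldsymbol z_d\in S$ to maximise $|\det(p_i(\boldsymbol z_j))|$. By Cramer's rule, the Lagrange basis for these Fekete points is bounded by 1 on $S$. Hence $\sup_S|p|\le d\max_j|p(\boldsymbol z_j)|$ for every such polynomial $p$.

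On the cube, $\xi$ differs from a Taylor polynomial of degree $s-1$ by at most $C\rho^s$. If $\xi$ vanishes at the $\boldsymbol z_j$, it follows that $\sup_S|\xi|\le(1+d)C\rho^s$. Since $d$ is bounded in terms of $s$ and $D$, taking $\rho=C'M_N^{-1/(D-1)}$ with $C'$ large uses at most $M_N$ points in total. It also gives $\rho^s=o(N^{-1/2})$, as required. ∎

### B.3 Proof of Theorem 6

**Proof** We begin with an identity that is also needed in Appendix B.4. Let $z>0$ be a response with $-\Delta z=f$. For $w\in C_c^\infty(\Omega)$, put $\boldsymbol\zeta=\nabla w/z$. For each $j$,
$$|\nabla\partial_jw|^2=|\nabla(z\zeta_j)|^2=z^2|\nabla\zeta_j|^2+\nabla z\cdot\nabla(z\zeta_j^2).$$
Summing over $j$, integrating by parts and using (F2) gives
$$\|\Delta w\|^2=\int z^2|\nabla\boldsymbol\zeta|^2+\int f\,\frac{|\nabla w|^2}{z}. \tag{10}$$

Now take $z=\tau$ and $f=1$, and write
$$A=\int\frac{|\nabla w|^2}\tau,\qquad B=\int\frac{w^2}{\tau^2}.$$
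We complete two squares. Since $\int w\operatorname{div}\boldsymbol\zeta=-A$, the first is
$$S_1:=\int\Big|\tau\nabla\boldsymbol\zeta+\frac{2w}{D\tau}\mathbf I\Big|^2=\int\tau^2|\nabla\boldsymbol\zeta|^2-\frac4DA+\frac4DB.$$
The second is
$$S_2:=\int\tau^3\Big|\nabla\frac w{\tau^2}\Big|^2=A-2\int\nabla\tau\cdot\nabla\frac{w^2}{\tau^2}=A-2B.$$
Substituting both into Eq. (10) gives
$$\|\Delta w\|^2=\Big(2+\frac4D\Big)B+S_1+\Big(1+\frac4D\Big)S_2. \tag{11}$$
By density and Fatou's lemma, Eq. (11) holds with "$\ge$" for every $w\in H_0^2(\Omega)$. This proves Eq. (5).

Suppose that equality holds for some $w\ne0$. Then $S_2=0$, so $w=c\tau^2$ with $c\ne0$ by connectedness, and $\boldsymbol\zeta=2c\nabla\tau$. Next, $S_1=0$ gives $\nabla^2\tau=-\mathbf I/D$. Therefore $\tau=(R^2-|\boldsymbol x-\boldsymbol x_0|^2)/(2D)$ on $\Omega$, for some $R$ and $\boldsymbol x_0$. As $\tau$ is positive in $\Omega$ and zero on $\partial\Omega$, the domain is the ball of radius $R$ about $\boldsymbol x_0$. Conversely, on a ball the computation in Example 1 gives $\|\Delta(\tau^2)\|^2=(2+4/D)\|\tau\|^2$, which is equality. ∎

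### B.4 Proof of Theorem 7

**Proof** For part 1, the Cauchy–Schwarz inequality and Theorem 6 give
$$\langle f,w\rangle\le\|\tau f\|\,\|w/\tau\|\le\Big(\frac D{2D+4}\Big)^{1/2}\|\tau f\|\,\|\Delta w\|.$$
The claim follows from Eq. (4).

For part 2, take $f=1$. By part 1 and (F1),
$$(2+4/D)J\le\|\tau\|^2\le\|v\|^2.$$
If equality holds throughout, then $v=\tau$, and the maximiser in Eq. (4) gives equality in Eq. (5). So $\Omega$ is a ball. There $\tau$ vanishes on the boundary and has non-zero normal derivative, so $\partial\Omega_2$ is empty. The converse is Example 1.

For part 3, let $w\in C_c^\infty(\Omega)$ and $\boldsymbol\zeta=\nabla w/v$. Since $f\ge0$, Eq. (10) with $z=v$ gives $\|v\nabla\boldsymbol\zeta\|\le\|\Delta w\|$. Using $|\operatorname{div}\boldsymbol\zeta|\le\sqrt D\,|\nabla\boldsymbol\zeta|$, we find
$$\langle f,w\rangle=\int v\nabla v\cdot\boldsymbol\zeta=-\frac12\int v^2\operatorname{div}\boldsymbol\zeta\le\frac{\sqrt D}2\|v\|\,\|\Delta w\|.$$
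Hence $J\le\frac D4\|v\|^2$. The bound $J\le\|v\|^2$ is immediate, and Example 2 proves sharpness. ∎

### B.5 Proof of Theorem 9

**Proof** By Theorem 7 and Example 1, it remains to prove that $\Gamma<6$. Take $f=1$, so that $v=\tau$, and define
$$\kappa=|\nabla\tau|^2+\nabla\tau^\top(\nabla^2\tau)\nabla\tau.$$
This vanishes where $\nabla\tau=0$. Elsewhere, let $\boldsymbol e_1,\dots,\boldsymbol e_{D-1}$ be an orthonormal basis of $(\nabla\tau)^\perp$. Since $\Delta\tau=-1$,
$$\kappa=-|\nabla\tau|^2\sum_j\boldsymbol e_j^\top(\nabla^2\tau)\boldsymbol e_j.$$
By (F4), each term of the sum is non-positive, so $\kappa\ge0$.

Furthermore, $\kappa$ is not identically zero. By Sard's theorem, $\tau$ has a regular value in $(0,\max\tau)$. At a point of that level set farthest from the origin, the superlevel set is touched from outside by a sphere. Every term of the sum is strictly negative there.

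For $0<t<\max\tau$, let $p=(\tau-t)_+$. This is Lipschitz with compact support in $\Omega$, and $w=p^2$ lies in $H_0^2(\Omega)$. Integration by parts gives
$$\int p|\nabla\tau|^2=\frac12\int\nabla\tau\cdot\nabla(p^2)=\frac12\int p^2,$$
$$\int_{\{\tau>t\}}|\nabla\tau|^4=-\int p\operatorname{div}\big(|\nabla\tau|^2\nabla\tau\big)=\int p\big(3|\nabla\tau|^2-2\kappa\big).$$
Since $\Delta w=2|\nabla\tau|^2\mathbf 1_{\{\tau>t\}}-2p$, these identities yield
$$\|\Delta w\|^2=4\int_{\{\tau>t\}}|\nabla\tau|^4=6\int p^2-8\int p\kappa.$$
By Eq. (4), $J\ge(\int p^2)^2/\|\Delta w\|^2$. Letting $t\downarrow0$ and using monotone convergence, we conclude that
$$\Gamma\le6-\frac{8\int\tau\kappa}{\|\tau\|^2}<6.\qquad∎$$

### B.6 Proof of Theorem 10

**Proof** After rescaling time, we may take $\theta=1$. Then $\dot u:=\partial_\theta u=t\Delta u$, and $(\partial_t-\Delta)\dot u=\Delta u$. Let $(\lambda_j,\psi_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$, and write $u_0=\sum_jc_j\psi_j$. We have
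$$\dot u=-\sum_jc_j\lambda_jte^{-\lambda_jt}\psi_j,\qquad \|\dot u\|_{L^2(Q)}^2\le\sum_j\frac{c_j^2}{4\lambda_j}. \tag{12}$$

**Step I: lower bound.** Let $X_j$ have density proportional to $e^{-2\lambda_jt}$ on $[0,T]$, with mean $m_j\le1/(2\lambda_j)$. Given $X_j>t$, the excess $X_j-t$ has the same density truncated to $[0,T-t]$. Its mean is therefore less than $m_j$ for $0<t<T$. Hence
$$\tfrac12\mathbb EX_j^2=\int_0^T\mathbb E(X_j-t)_+\,dt<m_j\int_0^T\mathbb P(X_j>t)\,dt=m_j^2,$$
which means that $\operatorname{Var}X_j<\frac12\mathbb EX_j^2$.

The function $g=-\sum_jc_j\lambda_jm_je^{-\lambda_jt}\psi_j$ lies in $\mathcal K_Q$. With weights $W_j=c_j^2\lambda_j^2\int_0^Te^{-2\lambda_jt}dt$,
$$\|\dot u-g\|_{L^2(Q)}^2=\sum_jW_j\operatorname{Var}X_j<\frac12\sum_jW_j\,\mathbb EX_j^2=\frac12\|\dot u\|_{L^2(Q)}^2.$$
Thus $\Gamma>2$.

**Step II: sharpness.** Fix a non-zero $\chi\in C_c^\infty(\Omega)$, and let $z_k$ be $\chi\cos(kx_1)$ normalised in $L^2(\Omega)$. Let $A_k=-\Delta/k^2$ with Dirichlet conditions, and take $u_0=A_kz_k$. Direct differentiation gives $\|A_kz_k-z_k\|\to0$, so the spectral measure of $A_k$ at $z_k$ converges weakly to the point mass at 1. By Eq. (12),
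$$\|\dot u\|_{L^2(Q)}^2\le\frac{\langle A_kz_k,z_k\rangle}{4k^2}=\frac{1+o(1)}{4k^2}.$$

Fix a non-zero $\eta\in C_c^\infty(0,\infty)$. For large $k$, the function $w=\eta(k^2t)z_k$ belongs to $C_c^\infty(Q)$, so $w^*=-\partial_tw-\Delta w$ is orthogonal to $\mathcal K_Q$. Substituting $r=k^2t$ gives
$$\|w^*\|_{L^2(Q)}^2=k^2\Big(\int_0^\infty(\eta^2+\eta'^2)\,dr+o(1)\Big),$$
$$\int_Q\dot u\,w^*=\int_Qw\,\Delta u=-\int_0^\infty\eta(r)\langle A_k^2e^{-rA_k}z_k,z_k\rangle\,dr\to-\int_0^\infty\eta e^{-r}dr.$$
It follows that
$$\liminf_k\ k^2\operatorname{dist}_{L^2(Q)}(\dot u,\mathcal K_Q)^2\ge\frac{\big(\int_0^\infty\eta e^{-r}dr\big)^2}{\int_0^\infty(\eta^2+\eta'^2)\,dr}.$$
As $\eta\to re^{-r}$ in $H_0^1(0,\infty)$, the right side tends to $1/8$. Hence $\limsup_k\Gamma\le2$. ∎
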